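# The ceiling of farthest-cell triplet entropy: a sharp cubic gap for atomless laws and densities that beat isotropic shells

Claude

*Autonomous unpublished manuscript*

*Preprint, January 2027*

## Abstract

Farthest-cell triplet entropy is at most $\log 3$, and sufficiently thin isotropic shells approach this value as the dimension grows. We determine how closely the ceiling can be approached. Every atomless law on $d$-dimensional Euclidean or hyperbolic space, $d\ge2$, has entropy defect at least $1/\{768(d+2)^3\}$, whatever the curvature. The order $d^{-3}$ is attained by a law with distance ties, which the definition resolves uniformly. More generally, among laws with no atom heavier than $1-\varepsilon$, the infimum of the defect has order $\min\{\varepsilon,d^{-3}\}$. Among isotropic laws with positive radius it has order $d^{-1}$. Ties are not needed to beat isotropy: for all sufficiently large $d$ we construct an anisotropic thin shell that has a density and has defect at most $d^{-9/8}$. The cubic lower bound combines a positive semidefinite rank kernel with a Forster-type reweighting. The construction uses a positive semidefinite form of Hadamard non-rigidity. For laws with a density the optimal exponent lies in $[9/8,3]$ and is not determined here.

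## 1 Introduction

Three prototypes drawn from a law $P$ divide the space into three farthest-site cells. Deng [1] defined the farthest-cell triplet entropy $H_3(P)$ as the expected Shannon entropy of the $P$-masses of these cells. Proposition 1 of [1] gives $H_3(P)\le\log3$, with equality exactly when the masses are almost surely equal. The shell theorems of the same paper show that $H_3\to\log3$ for angular-dominated isotropic shells. Those results do not say which laws attain the ceiling, or whether a better choice of law approaches it faster.

Write
$$
\Delta(P)=\log3-H_3(P)
$$
for the entropy defect. By [1], it is the mutual information between one farthest label and the prototype triple. The natural candidate for the smallest defect is the uniform law on a sphere. With two prototypes it gives perfectly balanced cells, and with three its defect has order $1/d$. We show that this order is optimal among isotropic laws and that other laws improve it by a power of $d$.

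The main results are:

1. on a separable metric space, only a point mass attains the ceiling (Proposition 1);
2. in Euclidean or hyperbolic space of dimension $d\ge2$, the infimum of $\Delta$ over atomless laws has order $d^{-3}$, with a sharp extension to laws with atoms (Theorem 1);
3. in the same spaces, the infimum over isotropic laws with positive radius has order $d^{-1}$ (Theorem 2);
4. in the same spaces and for large $d$, some law with a density has $\Delta\le d^{-9/8}$ (Theorem 3).

The lower bound in item 2 needs no isotropy, thinness, moment or general-position assumption. It does use the geometry, since no polynomial lower bound holds for general norms (Proposition 2). The matching example in item 2 is singular and relies on the tie rule of [1]. Item 4 removes ties, at the cost of a smaller exponent.

## 2 Related work

**Balance of random cells.** The closest earlier work is [1], which supplies the statistic, the ceiling and the shell limits. Devroye, Györfi, Lugosi and Walk [2] study Voronoi masses for a fixed density as the number of sites tends to infinity. In that limit the variance of the normalized mass is exponentially small in $d$. We fix the number of sites and optimize over the law.

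**Min-wise independence.** A random query orders the population by distance. Balanced cells are an average-case, three-point form of min-wise independence for this order [3]. Our last construction uses the familiar passage from nearly independent hash values to a nearly uniform minimum [4]. The constraint specific to our problem is that the values must be distances in dimension $d$, with queries and prototypes drawn from one law.

**Radial isotropy and ordinal dimension.** Forster [5] used radial isotropic position, which also appears in work of Barthe [6], to bound sign-rank from below. Sherstov [7] deduced a quadratic bound on the statistical-query dimension of halfspaces. Versions of Forster's theorem on a heavy subspace appear in [8, 9]. Lemma 2 is a variant of these, and we include its proof. The new steps are to extract a positive semidefinite kernel from the three cell masses and to handle arbitrary ties. Tabaghi et al. [10] obtain ordinal lower bounds on Euclidean and spherical dimension from a packing quantity that is infinite in hyperbolic space. Our bound is uniform in the hyperbolic curvature.

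**Matrix non-rigidity.** Alman and Williams [11] showed that changing few entries of the Walsh–Hadamard matrix lowers its rank by a polynomial factor. They interpolate parity over the typical range of an inner product; see [12] for a recent related bound on approximate sign-rank. We borrow the interpolation idea. We also need the resulting matrix to be a Gram matrix, and we need control of all its level sets, including those among the altered entries. The tools for this are Krawtchouk positivity, a classical quadratic Boolean function [13], and the $U^2$ norm [14].

## 3 Entropy defect and rank kernel

Let $P$ be a Borel probability law on a separable metric space $(\mathcal X,\mathsf d)$. Let $X,V_1,V_2,V_3$ be independent with law $P$, and put $V=(V_1,V_2,V_3)$. The farthest label is an index maximizing $\mathsf d(X,V_i)$, chosen uniformly if there are several. Its conditional law given $V$ is $q(V)=(q_1,q_2,q_3)$.

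**Definition 1 (Defect and imbalance).** With $\bar q=(1/3,1/3,1/3)$, set
$$
\Delta(P)=\mathbb E\sum_{i=1}^3q_i\log(3q_i),\qquad
\mathcal V(P)=\mathbb E\|q(V)-\bar q\|_2^2 .
$$

A vector $z$ with zero sum satisfies $\|z\|_2^2\le\|z\|_1^2/2$. Pinsker's inequality and the chi-square bound on relative entropy therefore give
$$
\mathcal V(P)\le\Delta(P)\le3\mathcal V(P).\tag{1}
$$
Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and absolute.

To encode ties, give each prototype an independent mark $\omega$, uniform on $(0,1)$, and define its randomized rank
$$
T_x(v,\omega)=P\{y:\mathsf d(x,y)<\mathsf d(x,v)\}+\omega\,P\{y:\mathsf d(x,y)=\mathsf d(x,v)\}.
$$
For fixed $x$, the three ranks $T_x(V_i,\omega_i)$ are independent and uniform on $(0,1)$. Almost surely the largest rank belongs to a farthest prototype, with ties decided by the marks. For $0<t<1$, put
$$
\psi_{x,t}(v)=\mathbb P_\omega\{T_x(v,\omega)\le t\}-t,\qquad
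\varrho_x(t)=\inf\{r\ge0:P\{y:\mathsf d(x,y)\le r\}\ge t\}.
$$
Then $\int\psi_{x,t}\,dP=0$, and for $P$-almost every $v$,
$$
\psi_{x,t}(v)=
\begin{cases}
1-t,&\mathsf d(x,v)<\varrho_x(t),\\
-t,&\mathsf d(x,v)>\varrho_x(t).
\end{cases}\tag{2}
$$

**Lemma 1 (Projection bound).** *If $\Pi$ is an orthogonal projection of rank at most $D$ in $L^2(P)$, then*
$$
\mathcal V(P)\ge\frac3D\left(\mathbb E\int_0^1\|\Pi\psi_{X,t}\|_2^2\,dt\right)^2 .
$$

*Proof.* Condition on $X$ and on the rank $t$ of the third prototype. This gives
$$
\begin{aligned}
\mathbb E[q_3\mid V_1,V_2]
&=\mathbb E_X\int_0^1\{t+\psi_{X,t}(V_1)\}\{t+\psi_{X,t}(V_2)\}\,dt\\
&=\tfrac13+\gamma(V_1)+\gamma(V_2)+\Gamma(V_1,V_2),
\end{aligned}
$$
where
$$
\gamma(v)=\mathbb E\int_0^1t\,\psi_{X,t}(v)\,dt,\qquad
\Gamma(v,v')=\mathbb E\int_0^1\psi_{X,t}(v)\psi_{X,t}(v')\,dt.\tag{3}
$$
The function $\gamma$ has mean zero, and $\Gamma$ has mean zero in each argument. The four terms are therefore orthogonal; this is a Hoeffding decomposition. By exchangeability and Jensen's inequality,
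$$
\mathcal V(P)=3\operatorname{Var}(q_3)\ge3\|\Gamma\|^2_{L^2(P\otimes P)} .
$$
If $(e_j)$ is an orthonormal basis of the range of $\Pi$, then
$$
\mathbb E\int_0^1\|\Pi\psi_{X,t}\|_2^2\,dt
=\Big\langle\Gamma,\sum_je_j\otimes e_j\Big\rangle
\le\sqrt D\,\|\Gamma\|_{L^2(P\otimes P)} .
$$
The two displays prove the claim. ∎

**Proposition 1 (Equality in the ceiling).** *On a separable metric space, $H_3(P)=\log3$ if and only if $P$ is a point mass.*

*Proof.* Under a point mass every comparison is a three-way tie, so $q=\bar q$.

Conversely, suppose $\Delta(P)=0$. Apply Lemma 1 to each vector of a countable orthonormal basis of $L^2(P)$. It follows that $\psi_{x,t}=0$ in $L^2(P)$ for almost every $(x,t)$. Choose such a pair with $x$ in the support of $P$. By (2), $\mathsf d(x,\cdot)=\varrho_x(t)$ almost everywhere. Every ball about $x$ has positive mass, so $\varrho_x(t)=0$ and $P=\delta_x$. ∎

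## 4 Cubic gap in Euclidean and hyperbolic space

### 4.1 Model and lifting notation

For $d\ge2$, let $\mathbb M^d_\kappa$ be $\mathbb R^d$ if $\kappa=0$, and hyperbolic space of curvature $-\kappa^2$ if $\kappa>0$. We use geodesic polar coordinates $(r,u)$ about a fixed origin. By the law of cosines, the distance between $(r,u)$ and $(r',u')$ is strictly decreasing in $\langle u,u'\rangle$ when $r,r'>0$.

Lift each point $v$ to a nonzero vector $\tilde v\in\mathbb R^{d+2}$. In Euclidean space take $\tilde v=(1,v,\|v\|^2)$. In hyperbolic space take $\tilde v=(1,v)$, with $v\in\mathbb R^{d+1}$ in hyperboloid coordinates. The functions
$$
\varrho^2-\|x-v\|^2\qquad\text{and}\qquad\cosh(\kappa\varrho)-\cosh\{\kappa\,\mathsf d(x,v)\}
$$
are linear in the respective lifts. Hence for every $x$ and $\varrho\ge0$ there is a linear functional $a$ with
$$
\operatorname{sgn}a(\tilde v)=\operatorname{sgn}\{\varrho-\mathsf d(x,v)\}\quad\text{for all }v.\tag{4}
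$$

### 4.2 Reweighting on a heavy subspace

**Lemma 2 (Forster-type weights).** *Let $\nu$ be a finitely supported probability law on $\mathbb R^D\setminus\{0\}$. There are a subspace $W$ with $\nu(W)\ge1/2$ and a weight $w$, positive on $W\setminus\{0\}$ and zero off $W$, such that every linear functional $a$ satisfies*
$$
\|wa\|_{L^1(\nu)}\ge(2D)^{-1/2}\|wa\|_{L^2(\nu)} .
$$

*Proof.* Put $\eta=1/(2D)$. Among the subspaces maximizing $\nu(W)-\eta\dim W$, choose one of least dimension. Comparison with $\mathbb R^D$ gives $\nu(W)\ge1/2$. Comparison with a proper subspace $W'\subsetneq W$ gives
$$
\nu(W\setminus W')>\eta\,(\dim W-\dim W').\tag{5}
$$
Identify $W$ with $\mathbb R^r$. For symmetric matrices $A\succeq I$, define
$$
\Phi(A)=\int_W\log(y^\top Ay)\,d\nu(y)-\eta\log\det A .
$$

We first show that $\Phi$ has a minimizer. Let $\|A_n\|\to\infty$, and write the eigenvalues of $A_n$ as $e^{t_{n,1}}\ge\dots\ge e^{t_{n,r}}\ge1$. Along a subsequence, the eigenvectors converge to an orthonormal basis $(e_i)$ and $t_{n,i}/t_{n,1}\to s_i$. Set $s_{r+1}=0$.

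For $y\in W\setminus\{0\}$, let $i(y)$ be the least $i$ with $\langle y,e_i\rangle\ne0$. On the finite support of $\nu$ in $W$ we have $\log(y^\top A_ny)\ge t_{n,i(y)}-O(1)$. Summation by parts yields
$$
\liminf_n\frac{\Phi(A_n)}{t_{n,1}}
\ge\sum_{i=1}^r(s_i-s_{i+1})\big[\nu\{y\in W:i(y)\le i\}-\eta i\big].
$$
Each bracket is positive, by (5) with $W'=\operatorname{span}(e_{i+1},\dots,e_r)$. The coefficients are nonnegative and sum to one. Thus $\Phi(A_n)\to\infty$ along the subsequence. The sublevel sets of $\Phi$ are therefore compact, and a minimizer $A$ exists.

Put $w(y)=(y^\top Ay)^{-1/2}$ on $W\setminus\{0\}$, and represent $a|_W$ by a vector $\alpha$. The right derivative of $s\mapsto\Phi(A+s\alpha\alpha^\top)$ at zero is nonnegative. Together with Cauchy–Schwarz, this gives
$$
\|wa\|_2^2\ge\eta\,\alpha^\top A^{-1}\alpha\ge\eta\,\|wa\|_\infty^2 .
$$
The claim follows from $\|wa\|_2^2\le\|wa\|_1\|wa\|_\infty$. ∎

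### 4.3 Sharp entropy gap

Let $p(P)=\max_xP\{x\}$.

**Theorem 1 (Cubic gap).** *Let $d\ge2$ and $\kappa\ge0$, and consider laws on $\mathbb M^d_\kappa$.*

1. *Every atomless law satisfies*
$$
\Delta(P)\ge\frac1{768(d+2)^3}.
$$
2. *Some atomless law satisfies $\Delta(P)\le24\lfloor d/2\rfloor^{-3}$.*
3. *For $0<\varepsilon\le1$,*
$$
\inf\{\Delta(P):p(P)\le1-\varepsilon\}\asymp\min\{\varepsilon,d^{-3}\}.
$$

*Proof.* **Part 1.** Put $D=d+2$ and $J(p)=\int_p^1\min(t,1-t)^2\,dt$. We prove that every law satisfies
$$
\mathcal V(P)\ge\frac{3J(p(P))^2}{16D^3}.\tag{6}
$$
Since $J(0)=1/12$, part 1 then follows from (1). By Appendix A, it suffices to prove (6) for finitely supported $P$.

Apply Lemma 2 to the law of the lift $\tilde X$. Let $\Pi$ be the projection onto the space of functions $g_a(v)=w(\tilde v)a(\tilde v)$. Its rank is at most $D$.

Fix $x$ in the support of $P$ with $\tilde x\in W$, and fix $t>p(P)$. Then $\varrho_x(t)>0$. Choose $a$ as in (4) with $\varrho=\varrho_x(t)$. We have $g_a(x)>0$ and $P\{x\}>0$, so $g_a\ne0$ in $L^2(P)$, however many ties there are. This is where we use that queries and prototypes have the same law.

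By (2) and (4), $\psi_{x,t}\,g_a\ge\min(t,1-t)|g_a|$ almost everywhere. On the tie set $\{v:\mathsf d(x,v)=\varrho\}$ both sides vanish. Lemma 2 now gives
$$
\|\Pi\psi_{x,t}\|_2\ge\frac{\langle\psi_{x,t},g_a\rangle}{\|g_a\|_2}\ge\frac{\min(t,1-t)}{\sqrt{2D}} .
$$
Such points $x$ carry mass at least $1/2$. Hence
$$
\mathbb E\int_0^1\|\Pi\psi_{X,t}\|_2^2\,dt\ge\frac{J(p(P))}{4D},
$$
and Lemma 1 proves (6).

**Part 2.** Take $B=\lfloor d/2\rfloor$ mutually orthogonal planes in $\mathbb R^d$. Choose one uniformly, let $U$ be uniform on its unit circle, and let $P$ be the law of the point $(1,U)$. This law is atomless.

Suppose that the prototypes lie on three different circles. An orthogonal map preserving $P$ then permutes them cyclically, so $q(V)=\bar q$.

The remaining triples have probability at most $3/B$ and occupy at most two circles. A query on any other circle is equidistant from the three prototypes. Thus $q(V)=(1-\theta)\bar q+\theta q'$ for a probability vector $q'$ and some $\theta\le2/B$. Since $\|q'-\bar q\|_2^2\le2/3$, inequality (1) gives
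$$
\Delta(P)\le3\cdot\frac3B\cdot\frac4{B^2}\cdot\frac23=\frac{24}{B^3}.
$$

**Part 3.** Write $p=p(P)\le1-\varepsilon$. If $p\le1/2$, then $J(p)\ge1/24$, and (6) gives $\Delta(P)\ge1/(3072D^3)$.

If $p>1/2$, let $o$ be the heaviest atom. With probability $3p^2(1-p)$, exactly one prototype differs from $o$. Its cell contains $o$ and has mass at least $p$. Therefore
$$
\Delta(P)\ge3p^2(1-p)(p-1/3)^2\ge\varepsilon/48 .
$$

For the upper bound, part 2 covers $\varepsilon\ge d^{-3}$. Otherwise take two atoms of masses $1-\varepsilon$ and $\varepsilon$. The prototypes coincide with probability at least $1-3\varepsilon$, so $\Delta(P)\le3\varepsilon\log3$. ∎

**Remark.** For a fixed number $m\ge3$ of prototypes, the same computation for $q_m$ inserts a factor $t^{m-3}$ in (3). The proofs of parts 1 and 2 then show that the infimum of $\log m-H_m$ over atomless laws has order $d^{-3}$, with constants depending on $m$. The same holds for nearest-site cells, because reversing the ranks changes the sign of $\psi$ and replaces this factor by $(1-t)^{m-3}$.

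The next example shows that finite dimension alone does not force a polynomial gap. It uses the standard realization of a nearly equilateral metric by a norm in logarithmic dimension.

**Proposition 2 (Failure for general norms).** *For all large $d$, some $d$-dimensional normed space carries a law with a density and $\Delta(P)\le e^{-cd}$.*

*Proof.* Choose unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with $|\langle x_i,x_j\rangle|\le0.01$ for $i\ne j$. A random choice allows $N$ exponential in $d$. Let $\lambda_{ij}$, $i<j$, be independent and uniform on $[1,1.1]$, and define
$$
\|y\|_*=\max\left\{\frac{\|y\|}2,\ \max_{i<j}\lambda_{ij}\frac{|\langle y,x_i-x_j\rangle|}{\|x_i-x_j\|^2}\right\}.
$$
At $y=x_k-x_l$, the first term is less than one, and any pair other than $\{k,l\}$ contributes at most $1.1\cdot1.03/1.98<1$. Hence $\|x_k-x_l\|_*=\lambda_{kl}$.

Let $P_0$ be uniform on the $N$ points. For three distinct prototypes, the labels of the other $N-3$ points are independent and uniform over the choice of $\lambda$. Repeated prototypes have probability at most $3/N$. So some choice of distinct $\lambda_{ij}$ gives $\mathcal V(P_0)\le C/N$.

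Spread each atom uniformly over a ball so small that strict distance inequalities among the centers persist. Prototypes with distinct centers keep their cell masses. Thus $\mathcal V$ changes by $O(1/N)$, and (1) completes the proof. ∎

## 5 Isotropic shell gap

Call a law on $\mathbb M^d_\kappa$ *isotropic* if it is the law of $(R,U)$, where $R>0$ and $U$ is uniform on $S^{d-1}$ and independent of $R$. This is the radial model of [1] without its thinness assumption.

**Theorem 2 (Isotropic gap).** *For $d\ge2$ and $\kappa\ge0$, every isotropic law has $\Delta(P)\ge c/d$. If $R$ is constant, then $\Delta(P)\le C/d$.*

*Proof.* Let
$$
\zeta(r)=\tfrac12\{\mathbb P(R>r)-\mathbb P(R<r)\},
$$
so that $|\zeta|\le1/2$ and $\mathbb E\zeta(R)=0$. Let $\Pi$ project onto the span of $\zeta(r),u_1,\dots,u_d$.

Fix $x=(r_0,u_0)$ with $r_0>0$, fix $t$, and write $\psi=\psi_{x,t}$. Spheres about $x$ are $P$-null, so $\psi+t$ is almost everywhere the indicator of an open ball about $x$. The section of this ball at radius $r$ is a cap centered at $u_0$. Let $m(r)$ be its normalized measure, and put
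$$
\beta=\mathbb E\min\{m(R),1-m(R)\}.
$$

*Angular projection.* The integral of $\langle u,u_0\rangle$ over a cap of measure $m$ is concave in $m$. It vanishes at $m=0$ and $m=1$, and equals $\mathbb E|U_1|/2$ at $m=1/2$. It is therefore at least $\min(m,1-m)\,\mathbb E|U_1|$. The polar decomposition of a Gaussian vector gives $\sqrt d\,\mathbb E|U_1|\ge\sqrt{2/\pi}>1/2$. Testing against the unit-norm function $\sqrt d\,\langle u,u_0\rangle$ yields
$$
\|\Pi\psi\|_2\ge\beta/2.\tag{7}
$$

*Radial projection.* We have $m(r)>1/2$ exactly when the points $(r,u)$ with $u\perp u_0$ lie in the ball. Their distance from $x$ increases with $r$, so $I=\{r:m(r)>1/2\}$ is an initial interval. With $s=\mathbb P(R\in I)$,
$$
\mathbb E[\mathbf 1_I(R)\zeta(R)]=\frac{s(1-s)}2,\qquad
|s-t|\le\mathbb E|m(R)-\mathbf 1_I(R)|=\beta .
$$
Consequently
$$
\tfrac12\|\Pi\psi\|_2\ge\mathbb E[m(R)\zeta(R)]\ge\frac{s(1-s)}2-\frac\beta2\ge\frac{t(1-t)}2-\beta.\tag{8}
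$$
Together, (7) and (8) give $\|\Pi\psi\|_2\ge t(1-t)/5$. Lemma 1 with $D=d+1$ proves the lower bound.

*Constant radius.* The farthest label minimizes the inner product with the query direction. The three prototype directions almost surely form a nondegenerate triangle, with angles $\alpha_i$. The projection of the query direction onto the span of its edges is rotationally invariant, so $q_i=(\pi-\alpha_i)/(2\pi)$. Thus $q$ is a bounded function of the three pairwise inner products, is smooth near the origin, and equals $\bar q$ there. Each inner product has second moment $1/d$. Hence $\mathcal V(P)\le C/d$, and (1) applies. ∎

## 6 Densities beyond the isotropic gap

We construct a point set on which the inner products of a random query with three typical prototypes are nearly independent. The mean squared error is about $2^{-n}$, while the dimension is only about $2^{0.888n}$.

### 6.1 Model and Hamming notation

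For an odd positive integer $j$, put
$$
n=36j,\qquad k=11j,\qquad b=7j .
$$
Then $n=2k+2b$ and $b$ is odd. Write $|y|$ for Hamming weight, and let $G\subset\mathbb F_2^n$ be the subgroup of even-weight vectors. On $G$ define
$$
\sigma(y)=(-1)^{|y|/2},\qquad
E=\{y\in G:|y|\le b\text{ or }|y|\ge n-b\}.
$$
The weights occurring in $G\setminus E$ are the $k$ numbers $b+1,b+3,\dots,b+2k-1$. We call them *central*.

The Krawtchouk polynomial $K_s(w)$ is the coefficient of $z^s$ in $(1-z)^w(1+z)^{n-w}$. It has degree $s$ in $w$. With $K_{-1}=0$, it satisfies [13, Chapter 5]
$$
K_s(|y|)=\sum_{\xi\in\mathbb F_2^n,\ |\xi|=s}(-1)^{\xi\cdot y},\qquad
(n-2w)K_s=(s+1)K_{s+1}+(n-s+1)K_{s-1}.\tag{9}
$$

### 6.2 Gram interpolation

**Lemma 3 (Positive semidefinite interpolation).** *There are a function $F:G\to\mathbb R$, depending only on weight and with $F(0)>0$, and a map $\Psi:G\to\mathbb R^{N_n}$, such that*
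$$
\langle\Psi(x),\Psi(v)\rangle=F(x+v),\qquad
F=\sigma\text{ on }G\setminus E,\qquad
N_n\le(n+1)2^{0.888n}.
$$

*Proof.* Let $Z(w)$ be the coefficient of $z^k$ in $(1-z)^{w-b}(1+z)^{n-w-b}$. At a central weight, this expression is a polynomial $Q(z)$ of degree $2k$ with
$$
z^{2k}Q(1/z)=(-1)^{w-b}Q(z)=-Q(z).
$$
Its middle coefficient vanishes. So $Z(w)=0$ at every central weight.

Factoring out $(1-z^2)^{-b}$ gives
$$
Z=\sum_{0\le i\le k/2}\binom{b+i-1}{i}K_{k-2i}.
$$
By the recurrence in (9), $Z_+(w)=(1+n-2w)Z(w)$ is a combination of $K_0,\dots,K_{k+1}$ in which every coefficient is strictly positive. It also vanishes at the central weights.

Let $f_0$ be the polynomial of degree less than $k$ that equals $(-1)^{w/2}$ at the $k$ central weights. For large $M$,
$$
f=f_0+MZ_+=\sum_{s=0}^{k+1}c_sK_s\qquad\text{with every }c_s>0 .
$$
Set
$$
F(y)=f(|y|),\qquad
\Psi(x)=\big(\sqrt{c_{|\xi|}}\,(-1)^{\xi\cdot x}\big)_{|\xi|\le k+1}.
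$$
The Gram identity follows from (9). With $h_2$ denoting binary entropy in bits, the number of coordinates is at most
$$
(n+1)\sum_{s\le k}\binom ns\le(n+1)2^{nh_2(11/36)}.
$$
Finally, $h_2(11/36)=0.88797\ldots<0.888$. ∎

### 6.3 Score decoupling

The values of $F$ on $E$ may be very large, but only its level sets will matter. Let $\mathcal A=F(G)$, so that $|\mathcal A|\le n$. Let $\pi=(\pi_a)_{a\in\mathcal A}$ be the law of $F(x)$ for uniform $x\in G$. For $v=(v_1,v_2,v_3)\in G^3$, let $\mu_v$ be the law of
$$
\big(F(x+v_1),F(x+v_2),F(x+v_3)\big),
$$
and let $\tau(v)$ be the total variation distance between $\mu_v$ and $\pi^{\otimes3}$.

**Lemma 4 (Near independence of three scores).** *For uniform $v\in G^3$,*
$$
\mathbb E\,\tau(v)^2\le Cn^62^{-n}.
$$
*Moreover, $\max_a\pi_a\le2^{-1/2}$ for large $n$.*

*Proof.* All averages are uniform on $G$. For real $g$, the $U^2$ norm is given by
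$$
\|g\|_U^4=\mathbb E\,g(y_1)g(y_2)g(y_3)g(y_1+y_2+y_3)
=\mathbb E_y\{\mathbb E_xg(x)g(x+y)\}^2=\sum_\chi\hat g(\chi)^4 .
$$
The first formula shows that $|g|\le g'$ implies $\|g\|_U\le\|g'\|_U$. The last gives the triangle inequality, together with $|\mathbb Eg|\le\|g\|_U$ and $\|g-\mathbb Eg\|_U\le\|g\|_U$.

*The quadratic function.* We have $\sigma(x)\sigma(x+y)=\sigma(y)(-1)^{x\cdot y}$. The average over $x\in G$ vanishes unless $y$ is zero or the all-ones vector. Hence $\|\sigma\|_U^4=4\cdot2^{-n}$.

*The exceptional set.* Let $E_0=\{y\in G:|y|\le b\}$, so that $\mathbf 1_{E_0}(y)\le3^{b-|y|}$ on $\mathbb F_2^n$. If four vectors sum to zero, each coordinate contains zero, two or four ones. Therefore
$$
\|\mathbf 1_{E_0}\|_U^4\le\frac{3^{4b}}{|G|^3}\left(1+\frac69+\frac1{81}\right)^n
=8\left(\frac{17\cdot3^{7/9}}{81}\right)^n\le8\cdot2^{-n},
$$
because $3^{7/9}<2.36<81/34$. The set $E$ is the disjoint union of $E_0$ and its translate by the all-ones vector. Thus
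$$
\beta_n:=\tfrac12\|\sigma\|_U+\|\mathbf 1_E\|_U\le5\cdot2^{-n/4}.
$$

*The level sets.* For $a\in\mathcal A$, the indicators of $\{F=a\}$ and $\{\sigma=a\}$ differ by at most $\mathbf 1_E$. The second indicator is $0$ or $(1\pm\sigma)/2$. With $g_a=\mathbf 1\{F=a\}-\pi_a$, it follows that
$$
\|g_a\|_U\le\beta_n,\qquad\pi_a\le\tfrac12+\beta_n .
$$
This proves the second assertion.

*The joint law.* Expanding a product of three indicators gives
$$
\mu_v(a_1,a_2,a_3)-\pi_{a_1}\pi_{a_2}\pi_{a_3}
=\sum_{\substack{S\subset\{1,2,3\}\\|S|\ge2}}\Big(\prod_{i\notin S}\pi_{a_i}\Big)\,\mathbb E_x\prod_{i\in S}g_{a_i}(x+v_i).
$$
Put $r_a(y)=\mathbb E_xg_a(x)g_a(x+y)$. Then $|r_a|\le1$ and $\mathbb Er_a^2\le\beta_n^4$. For $|S|\ge2$, independence of the $v_i$ and Cauchy–Schwarz give
$$
\mathbb E_v\Big\{\mathbb E_x\prod_{i\in S}g_{a_i}(x+v_i)\Big\}^2
=\mathbb E_y\prod_{i\in S}r_{a_i}(y)\le\beta_n^4 .
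$$
There are four sets $S$ and at most $n^3$ triples of values. Minkowski's inequality yields $(\mathbb E\tau^2)^{1/2}\le2n^3\beta_n^2$. ∎

### 6.4 Entropy bound

**Theorem 3 (A shell with a density and defect $o(1/d)$).** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$ and $\kappa\ge0$, some compactly supported law on $\mathbb M^d_\kappa$ has a density and satisfies*
$$
\Delta(P)\le d^{-9/8}.
$$
*It can be taken to be the law of $(R,U)$, with $R$ independent of $U$ and uniform on $[1,1+\delta]$, for any sufficiently small $\delta>0$.*

*Proof.* Take the largest admissible $n$ with $2^{0.8885n}\le d$. Admissible values are $72$ apart. For large $d$ we therefore have
$$
nN_n\le d,\qquad n\le C\log d,\qquad 2^{-n}\le2^{72}d^{-1/0.8885}.\tag{10}
$$

*Centers.* Choose $\lambda>0$ so that the score
$$
S(\mathbf a)=\sum_{\ell=1}^n\lambda^{2\ell}a_\ell
$$
is injective on words $\mathbf a\in\mathcal A^n$. Only finitely many $\lambda$ are excluded. For $\mathbf x\in G^n$, let $\Theta(\mathbf x)\in S^{d-1}$ be the normalization of
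$$
\big(\lambda\Psi(x_1),\dots,\lambda^n\Psi(x_n)\big),
$$
padded with zeros. The normalizing factor does not depend on $\mathbf x$. Hence $\langle\Theta(\mathbf x),\Theta(\mathbf v)\rangle$ is a fixed positive multiple of the score of the word $(F(x_\ell+v_\ell))_{\ell\le n}$.

*Smoothing.* Draw an index $\mathbf x$ uniformly from $G^n$. Draw $U$ uniformly from the cap of radius $\delta$ about $\Theta(\mathbf x)$, and draw $R$ independently and uniformly from $[1,1+\delta]$. The law $P$ of $(R,U)$ has a density. Take $\delta$ so small that every strict distance inequality among the finitely many centers $(1,\Theta(\mathbf x))$ survives these perturbations. A prototype whose word has strictly the smallest score is then the farthest one.

*Cell masses.* Condition on the three prototypes and on their indices $\mathbf v_1,\mathbf v_2,\mathbf v_3$. Put $v^{(\ell)}=(v_{1\ell},v_{2\ell},v_{3\ell})$. The three words seen by a random query have joint law $\bigotimes_\ell\mu_{v^{(\ell)}}$. This is within total variation distance $\sum_\ell\tau(v^{(\ell)})$ of the law of three independent words from $\pi^{\otimes n}$.

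Two such independent words coincide with probability at most $(\max_a\pi_a)^n\le2^{-n/2}$. By symmetry and the injectivity of $S$, each of the three has strictly the smallest score with probability at least $1/3-2^{-n/2}$. Therefore, for $i=1,2,3$,
$$
q_i\ge\tfrac13-\theta,\qquad\theta=2^{-n/2}+\sum_{\ell=1}^n\tau(v^{(\ell)}).
$$
The masses sum to one, so $|q_i-1/3|\le2\theta$. By (1) and Lemma 4,
$$
\Delta(P)\le36\,\mathbb E\theta^2\le Cn^82^{-n}.
$$
Since $0.8885<8/9$, the bounds in (10) make this at most $d^{-9/8}$ for large $d$. Only the choice of $\delta$ depends on $\kappa$. ∎

## 7 Discussion and limitations

In Euclidean and hyperbolic space, the distance from the ceiling depends on the class of laws as follows.

| Class of laws on $\mathbb M^d_\kappa$ | Infimum of $\log3-H_3$ |
|---|---|
| Isotropic, positive radius | $\asymp d^{-1}$ |
| With a density, $d\ge d_0$ | between $cd^{-3}$ and $d^{-9/8}$ |
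| Atomless | $\asymp d^{-3}$ |
| No atom heavier than $1-\varepsilon$ | $\asymp\min\{\varepsilon,d^{-3}\}$ |

Theorem 1 also gives a conclusion that needs no shell calibration. An atomless population with defect $\Delta$ can lie in $\mathbb M^d_\kappa$ only if $d+2\ge(768\Delta)^{-1/3}$, and the exponent $1/3$ cannot be increased. The isotropic relation $d\ge c/\Delta$ fails for general laws, even for thin shells with a density and an independent radius.

Three limitations remain.

1. **Exponent for densities.** We do not determine it. Smoothing the circle law of Theorem 1 replaces uniform tie-breaking by geometric tie-breaking, so that proof does not carry over. We do not claim that $9/8$ is optimal.
2. **Constants.** They are not optimized. The threshold $d_0$ is very large, and Theorem 3 makes no claim about moderate dimensions.
3. **Population statements.** All bounds concern $H_3(P)$ itself. Using the dimension bound on data requires a separate confidence bound for the defect.

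## Appendix A. Reduction to finite support

Let $\ell_i(x;v)$ be the probability, over tie-breaking, that the query $x$ receives label $i$ from the triple $v$. Then
$$
\mathcal V(P)+\frac13=\int\sum_{i=1}^3\ell_i(x;v)\ell_i(x';v)\,dP^{\otimes5}(x,x',v_1,v_2,v_3).
$$
The integrand is bounded and Borel, and it does not depend on $P$.

Let $P_N$ be the empirical law of $N$ independent samples from $P$. The integral for $P_N$ is an average over $N^5$ index tuples. A fraction $O(1/N)$ of the tuples repeat an index, and a fraction $O(1/N)$ of the pairs of tuples share one. The bias and variance are therefore $O(1/N)$, and $\mathcal V(P_N)\to\mathcal V(P)$ in probability.

The Glivenko–Cantelli theorem, applied after a Borel injection of $\mathbb M^d_\kappa$ into $\mathbb R$, gives $p(P_N)\to p(P)$ almost surely. Since $J$ is continuous, (6) passes from $P_N$ to $P$.

## References

[1] C. Deng. Farthest-cell triplet entropy: high-dimensional shell limits and hyperbolic curvature amplification. arXiv:2609.02362, 2026.

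[2] L. Devroye, L. Györfi, G. Lugosi, and H. Walk. On the measure of Voronoi cells. *Journal of Applied Probability*, 54:394–408, 2017.

[3] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60:630–659, 2000.

[4] P. Indyk. A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 38:84–90, 2001.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

[6] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

[7] A. A. Sherstov. Halfspace matrices. *Computational Complexity*, 17:149–178, 2008.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. In *Proceedings of FOCS*, 2020.

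[9] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.

[10] P. Tabaghi, J. Peng, O. Milenkovic, and I. Dokmanić. Geometry of similarity comparisons. arXiv:2006.09858, 2020.

[11] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proceedings of STOC*, 2017.

[12] R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

[13] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[14] T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
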